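# THE SIZE OF HIGHER-ORDER LINEARIZATIONS OF GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson showed that a regular solution of a polyhedral generalized equation in $n$ variables is approximated to first order by one linear generalized equation in $n$ variables. For smooth problems we determine how large one regular linear equation must be to do better, allowing its coefficients to be arbitrary smooth functions of the parameter and its solution to be processed by an arbitrary $C^1$ map. For fixed $k\ge2$, accuracy of order $k$ takes dimension $\Theta(n^{\lfloor k/2\rfloor+1})$ in the worst case, provided that the cone of the linear equation depends only on the cone of the given one, as it does in Robinson's theorem. For complementarity problems, with no such proviso, exact representation takes dimension $2^{n/2}$ in the worst case, up to polynomial factors. The exponential lower bound holds for an explicit cubic minimization problem.

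AMS Subject Classifications: 90C31, 90C33, 68Q17

Key Words: Generalized equations, implicit functions, Bouligand derivative, linear complementarity, lower bounds

## SIGNIFICANCE AND EXPLANATION

The response of an equilibrium to small changes in its data is often predicted by solving one linear problem with inequality constraints. Adding variables to that problem can improve the prediction. This paper finds how many must be added in the worst case.

---

**1. Introduction.** We consider the generalized equation

$$0\in f(p,x)+\partial\psi_T(x),\tag{1.1}$$

where $p\in\mathbb R^d$, $T$ is a polyhedral convex cone in $\mathbb R^n$, and $\partial\psi_T(x)$ is its normal cone at $x$. We assume throughout that $f$ is smooth ($C^\infty$) near the origin, that $f(0,0)=0$, and that $x=0$ is a regular solution for $p=0$ (strongly regular, in the language of [10]). Then (1.1) defines a Lipschitzian implicit function $x(p)$ near $0$. By [11, §3], a smooth problem over any convex polyhedron takes this form near a regular solution.

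Robinson [11, Th. 3.2], extending work of Kyparisis [6], proved that the B-derivative of $x(\cdot)$ at $0$ is found by solving

$$0\in f_x(0,0)v+f_p(0,0)p+\partial\psi_T(v).$$

One linear problem thus gives $x(p)$ up to $o(\|p\|)$. This fact underlies predictors used in parametric optimization and control; see, for example, [7].

To ask how far it can be improved, define a *linear model* of dimension $N$ to be an equation

$$0\in M(p)v+q(p)+\partial\psi_C(v)\tag{1.2}$$

together with a $C^1$ map $\Phi(p,v)$ into $\mathbb R^n$, defined near the origin. Here $C$ is a polyhedral convex cone in $\mathbb R^N$, $M$ and $q$ are smooth, $q(0)=0$, and $v=0$ is a regular solution for $p=0$. Let $v(p)$ be the implicit function of (1.2). The model has *order $k$* if

$$x(p)-\Phi(p,v(p))=o(\|p\|^k),$$

and it is *exact* if this difference vanishes near $0$. The functions $M,q,\Phi$ may depend on $f$ in any way. If $T$ is a subspace, then $x(\cdot)$ is smooth and there is an exact model of dimension zero. Any lower bound is therefore due to the inequality constraints.

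We prove three results.

* For fixed $k\ge2$, every problem over $T$ has a model of order $k$ over a power of $T$, of dimension $O(n^{\lfloor k/2\rfloor+1})$. For suitable $T$, no cone of asymptotically smaller dimension serves for all $f$, however many facets it has (Theorems 3.2 and 4.4). In particular, orders two and three both cost $\Theta(n^2)$.
* For $T=\mathbb R^n_+$, order $k\ge2$ can require $\Omega(n^{(k+1)/2})$ variables or constraints even if $C$ depends on $f$ (Theorem 4.2). This is sharp for odd $k$. For even $k$, a factor $\sqrt n$ remains open in this version of the question.
* Every problem over $\mathbb R^n_+$ has an exact model of dimension $O(n^42^{n/2})$, and an explicit cubic program has none of dimension below $2^{n/2}/(7\sqrt n)$ (Theorems 5.1 and 5.2).

These are bounds on representation by a single linear problem. They do not restrict methods that alternate linear problems with nonlinear evaluations.

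Apart from [6, 10, 11], the closest work we know is that of Hempel, Goulart and Lygeros [5], who represent piecewise affine functions by parametric programs with extra variables. We know of no earlier size bounds for linear models of higher order. Several of our tools are adapted from algebraic complexity theory, and we credit them where they occur.

Section 2 reviews regularity and shows how a model must reproduce a kink. Sections 3 and 4 treat finite order, and Section 5 treats exact models.

**2. Review of regularity.** Call a pair $(A,C)$ *regular* if $y\in Av+\partial\psi_C(v)$ has exactly one solution for every $y$. By [11, Prop. 3.1], the origin is a regular solution of (1.2) if and only if $(M(0),C)$ is regular, and similarly for (1.1). The solution for a regular pair is Lipschitzian in $y$. By the contraction principle, regularity persists under small changes of $A$, with a uniform modulus.

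For a nonempty face $F$ of $C$, let the columns of $Z_F$ be a basis of its span. By [12], $(A,C)$ is regular if and only if all the determinants $\det Z_F^{\mathsf T}AZ_F$ have the same nonzero sign, an empty determinant being $1$. In particular, $(A^{\mathsf T},C)$ is then regular too.

If $v(p)$ lies in the relative interior of $F$, it equals

$$v_F(p):=-Z_F\bigl(Z_F^{\mathsf T}M(p)Z_F\bigr)^{-1}Z_F^{\mathsf T}q(p).\tag{2.1}$$

Each $v_F$ is smooth near $0$. Let $\mathcal H$ be the finite family of components of the differences $v_F-v_G$. We write $s^+=\max\{s,0\}$.

The following proposition says that the kinks of a model lie along zero sets of members of $\mathcal H$. It lets us eliminate $\Phi$ from all the lower bounds.

**PROPOSITION 2.1:** *Let $\gamma$ be a smooth curve in $\mathbb R^d$ with $\gamma(0)=0$, let $e\in\mathbb R^d$ and $k\ge1$, and put $p_s(t)=\gamma(t)+st^ke$. Suppose that a real $C^1$ function $\varphi$ satisfies, for each fixed real $s$,*

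$$\varphi\bigl(p_s(t),v(p_s(t))\bigr)=s^+t^k+o(t^k)\qquad(t\downarrow0).\tag{2.2}$$

*Then some $h\in\mathcal H$ has $h'(0)e\ne0$ and $h(\gamma(t))=o(t^k)$.*

Proof: Choose $F$ with $v(\gamma(t))=v_F(\gamma(t))$ along a sequence $t\downarrow0$. Call a face $G$ *close* if $(v_G-v_F)(\gamma(t))=o(t^k)$. By Taylor's theorem there is $\delta>0$ such that every other face has $\|(v_G-v_F)(\gamma(t))\|\ge\delta t^k$ for small $t>0$. If the conclusion fails, all close faces have $v_G'(0)e=b:=v_F'(0)e$.

Let $\lambda>0$ be a local Lipschitz modulus for $v$ and all the $v_G$. Fix $0<s<\delta/(2\lambda)$, and restrict $t$ to the chosen sequence. If $v=v_G$ at $p_s(t)$ or at $p_{-s}(t)$, then

$$\|(v_G-v_F)(\gamma(t))\|\le2\lambda st^k<\delta t^k,$$

so $G$ is close. Hence

$$v(p_{\pm s}(t))=v(\gamma(t))\pm st^kb+o(t^k).$$

Add the left sides of (2.2) for $s$ and $-s$, and subtract twice the left side for $0$. Since $\varphi$ is $C^1$, the result is $o(t^k)$. But (2.2) says that it is $st^k+o(t^k)$. This contradiction completes the proof.

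We shall use this together with a *covering principle*: if finitely many algebraic subsets of a finite-dimensional space cover a nonempty open set, one of them is the whole space.

We also need three standard facts about semialgebraic sets [1]. Their projections are semialgebraic. One with empty interior lies in a proper algebraic subset. A semialgebraic multifunction whose domain has interior has a smooth selection on some nonempty open set.

**3. Models of finite order.** Call an equation (1.2), with the stated assumptions, a *system*. An *output* of it is a function $c(p)+D(p)v(p)$ with $c$ and $D$ smooth. Linear combinations of outputs with smooth coefficients are outputs.

Suppose that $y$ is an output with $y(0)=0$, that $\tilde M$ is smooth, and that $(\tilde M(0),\tilde C)$ is regular. We may *append the block*

$$0\in\tilde M(p)\tilde v+y+\partial\psi_{\tilde C}(\tilde v).$$

The result is a system over $C\times\tilde C$, because it is block triangular and so has a unique solution for each right-hand side. The next proposition uses this operation to multiply outputs. Part (b) is a version of the familiar adjoint method.

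**PROPOSITION 3.1:** *Let $u$ be an output of a system over $C$. Let $w$, with $w(0)=0$, be an output of an enlargement of that system by appended blocks. By appending one more block over $C$ we can obtain as an output*

*a. the vector $wu$, if $w$ is scalar;*

*b. a function $\langle u,w\rangle+O(\|w\|^2)$, if $u$ and $w$ have the same length.*

Proof: It suffices to treat $u=v$, the solution of (1.2). For (a), append

$$0\in M\tilde v+(1+w)q+\partial\psi_C(\tilde v).$$

As $C$ is a cone, $\tilde v=(1+w)v$ for small $p$. Thus $wv=\tilde v-v$.

For (b), put $\lambda=Mv+q$ and append

$$0\in\tilde\lambda+\partial\psi_C(\tilde v),\qquad\tilde\lambda:=M^{\mathsf T}(\tilde v-v)+\lambda+w.$$

With $w$ replaced by $0$ the solution would be $v$. Hence $\tilde v-v$ and $\tilde\lambda-\lambda$ are $O(\|w\|)$. Using $\langle\lambda,v\rangle=\langle\tilde\lambda,\tilde v\rangle=0$, we find

$$\langle q,\tilde v-v\rangle=\langle v,w\rangle+\langle\lambda,\tilde v\rangle-\langle\tilde\lambda,v\rangle.$$

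The left side is an output. The numbers $\langle\lambda,\tilde v\rangle$ and $\langle\tilde\lambda,v\rangle$ are nonnegative, and their sum is $-\langle\tilde\lambda-\lambda,\tilde v-v\rangle=O(\|w\|^2)$. This proves Proposition 3.1.

We now form the first half of each monomial with (a) and contract the second half with (b). Such splitting is classical in polynomial evaluation, as in the method of Paterson and Stockmeyer; see [3].

**THEOREM 3.2:** *For each $k\ge1$ there is an integer $J_k$, depending only on $k$, such that every problem (1.1) has a linear model over the product of $J_kn^{\lfloor k/2\rfloor}$ copies of $T$, with $\Phi$ affine in $v$ and with error $O(\|p\|^{k+1})$.*

Proof: Put $A=f_x(0,0)$, $R(p,x)=f(p,x)-Ax$, and $\mathcal S=(A+\partial\psi_T)^{-1}$. Then $x(p)=\mathcal S(-R(p,x(p)))$.

We construct nested systems, the $j$th having $O(n^{\lfloor j/2\rfloor})$ copies of $T$ and an output $x^{(j)}=x(p)+O(\|p\|^{j+1})$. Constants in these counts depend only on $j$. Start with $x^{(0)}=0$, and suppose that the construction is complete for $j<k$.

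It is enough to produce an output

$$\tilde R=R(p,x^{(k-1)})+O(\|p\|^{k+1})$$

with $O(n^\nu)$ copies, where $\nu=\lfloor k/2\rfloor$. Indeed, $R_x=O(\|p\|+\|x\|)$, so that $\tilde R=R(p,x(p))+O(\|p\|^{k+1})$. One more block then gives $x^{(k)}=\mathcal S(-\tilde R)$.

The difference $\Delta_j=x^{(j)}-x^{(j-1)}$ is an output of the $j$th system and is $O(\|p\|^j)$. Expand $R$ in $x$ and substitute $x^{(k-1)}=\sum_{j<k}\Delta_j$. Up to $O(\|p\|^{k+1})$, we obtain a sum of terms

$$R_r(p)[\Delta_{j_1},\dots,\Delta_{j_r}],\qquad j_1\ge\dots\ge j_r,\quad j_1+\dots+j_r\le k,$$

where $R_r(p)$ is symmetric, $r$-linear, and smooth in $p$. The number of terms depends only on $k$, and those with $r\le1$ are already outputs. For any other term put $W_b=j_1+\dots+j_b$. Let $a$ be the first index with $W_a>\nu$, or $r$ if there is none.

First form $\Delta_{j_1}\otimes\dots\otimes\Delta_{j_a}$. For $2\le b\le a$, adjoining the $b$th factor takes $n^{b-1}$ applications of Proposition 3.1(a), each using $O(n^{\lfloor j_b/2\rfloor})$ copies. This is within the bound, since

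$$b-1+\lfloor j_b/2\rfloor\le(b-1)j_b\le W_{b-1}\le\nu.$$

All entries of $R_r(p)[\Delta_{j_1},\dots,\Delta_{j_a},\cdot,\dots,\cdot]$ are now outputs. If $a=r$, the term is finished. Otherwise these entries are $O(\|p\|^{\nu+1})$, and we contract with $\Delta_{j_b}$ for $b=a+1,\dots,r$ in turn. Step $b$ takes $n^{1+r-b}$ applications of Proposition 3.1(b), and

$$1+r-b+\lfloor j_b/2\rfloor\le j_b+r-b\le W_r-W_a\le k-\nu-1\le\nu.$$

In each application $w=O(\|p\|^{\nu+1})$, so the accumulated error is $O(\|p\|^{2\nu+2})$. This suffices because $2\nu+2\ge k+1$.

Finally, unused blocks with identity matrix bring the number of copies to the stated value. This proves Theorem 3.2.

**4. Lower bounds for finite order.** Fix $k\ge2$. Let $S$ be a pointed polyhedral cone with nonempty interior in $\mathbb R^m$, and take $T=S\times S$ and $n=2m$. (For odd $n$, add a variable that is not coupled to the others.)

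Let $V$ be the space of homogeneous polynomial maps $g:\mathbb R^m\to\mathbb R^m$ of degree $k$. For $g\in V$ and $p=(p_y,p_z)$, consider the stationarity conditions of

$$\min\bigl\{\tfrac12\|y-p_y\|^2+\tfrac12\|z-p_z\|^2+\langle z,g(y)\rangle\ :\ y,z\in S\bigr\}.\tag{4.1}$$

They have the form (1.1) with $f_x(0,0)=I$, so the origin is regular. With $\Pi_S$ denoting projection, they read

$$y=\Pi_S\bigl(p_y-g'(y)^{\mathsf T}z\bigr),\qquad z=\Pi_S\bigl(p_z-g(y)\bigr).\tag{4.2}$$

An *extreme vector* will mean a unit vector on an extreme ray of $S$. Fix $u$ having positive inner product with every extreme vector.

Given a model, write $E=[M\;q]$. Let $E_0,\dots,E_k$ be the first Taylor coefficients of $t\mapsto E(tu,0)$, and let $E_{k+1}$ be the derivative of $t\mapsto E(0,tu)$ at $0$. The list $\xi=(E_0,\dots,E_{k+1})$ contains $(k+2)N(N+1)$ numbers. For $h\in\mathcal H$ define

$$\rho_h(\xi)=-\frac{[t^k]\,h(tu,0)}{[t]\,h(0,tu)},$$

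where $[t^j]$ extracts a Taylor coefficient. By (2.1), $\rho_h$ is a rational function of $\xi$, determined by two faces of $C$ and a coordinate index. We consider it on the open set where the matrices inverted in (2.1) are nonsingular at $p=0$ and its denominator is nonzero.

Although the coefficients of a model are arbitrary smooth functions, the finite list $\xi$ must account for many values of $g$.

**PROPOSITION 4.1:** *Suppose a model has order $k$ for (4.1). Let $D$ be a nonempty face of $S$, $P_D$ the orthogonal projector on its span, and $b$ an extreme vector. Then for some $h\in\mathcal H$, $\rho_h(\xi)$ is defined and*

$$\langle b,g(P_Du)\rangle=\langle b,u\rangle\,\rho_h(\xi).\tag{4.3}$$

Proof: Let $S^\circ$ be the polar cone. On the nonempty open set $U_D=\operatorname{ri}D+\operatorname{ri}(S^\circ\cap D^\perp)$ we have $\Pi_S=P_D$.

Let $U_b$ consist of those $\beta\in b^\perp$ that have negative inner product with every other extreme vector. It is nonempty and open in $b^\perp$. For $\beta\in U_b$ and small $\delta\in\mathbb R^m$,

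$$\Pi_S(\beta+\delta)=\langle b,\delta\rangle^+b,\tag{4.4}$$

because subtracting the right side from $\beta+\delta$ leaves an element of $S^\circ$ orthogonal to the right side.

Put $H=\mathbb R^m\times b^\perp$, $e=(0,b)$, and $\omega(\alpha)=\langle b,g(P_D\alpha)\rangle$. For $(\alpha,\beta)\in H$ let

$$\gamma(t)=t(\alpha,\beta)+\omega(\alpha)t^ke.$$

Suppose first that $(\alpha,\beta)\in U_D\times U_b$, and take $p=\gamma(t)+st^ke$. Since $(y,z)=O(t)$, (4.2) gives $y=tP_D\alpha+O(t^k)$, and hence $g(y)=t^kg(P_D\alpha)+o(t^k)$. By (4.4) and homogeneity,

$$\langle b,z\rangle=s^+t^k+o(t^k).$$

The model has order $k$, so Proposition 2.1 applies to $\varphi=\langle e,\Phi\rangle$. It gives $h\in\mathcal H$ with $h'(0)e\ne0$ and $h(\gamma(t))=o(t^k)$.

For fixed $h$, the last condition is a system of polynomial equations in $(\alpha,\beta)$. By the covering principle, one such $h$ satisfies it throughout $H$.

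The coefficient of $t$ then shows that $h'(0)$ vanishes on $H$. Therefore

$$[t]\,h(0,tu)=\langle b,u\rangle h'(0)e\ne0.$$

For $(\alpha,\beta)=(u,0)$, the coefficient of $t^k$ gives $[t^k]\,h(tu,0)=-\omega(u)h'(0)e$. Dividing, we obtain (4.3).

For the orthant we can now count parameters, as in the classical bounds of Motzkin and Belaga for polynomial evaluation [3].

**THEOREM 4.2:** *Let $2\le k\le m$ and $S=\mathbb R^m_+$. For all $g$ outside a proper algebraic subset of $V$, the following holds. If (4.1) has a model of order $k$ whose cone is defined in $\mathbb R^N$ by $L$ linear equations and inequalities, then*

$$(k+2)N(N+1)+LN\ge m\binom mk.\tag{4.5}$$

*In particular, $\max\{N,L\}^2\ge m\binom mk/(2k+5)$.*

Proof: Take $u=(1,\dots,1)$. The left sides of (4.3) include the numbers $g_i(\mathbf 1_\sigma)$, where $\mathbf 1_\sigma$ is the indicator vector of a $k$-element set. Multilinear monomials show that these numbers define a surjective linear map from $V$ to a space of dimension $m\binom mk$.

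The span of a face of $C$ is the kernel of some rows of the $L\times N$ constraint matrix. Cramer's rule gives a basis of it by one of finitely many rational formulas. By (4.3), the vector $(g_i(\mathbf 1_\sigma))$ therefore lies in the range of one of finitely many rational maps in $(k+2)N(N+1)+LN$ variables. If (4.5) fails, each of these ranges lies in a proper algebraic subset.

Proposition 4.1 excludes $N=0$, and only finitely many pairs $(N,L)$ with $N\ge1$ violate (4.5). Taking the union of the exceptional sets completes the proof.

To obtain the sharp exponent for every $k$ we use a cone with many extreme rays. Define $\ell_{ab}\in V^*$ by $\ell_{ab}(g)=\langle b,g(a)\rangle$, and put $\kappa=\lceil k/2\rceil$. The next proposition is an elusiveness statement of the kind introduced by Raz [9]. Passing from an inclusion of ranges to a Taylor expansion is the idea of the "numeric to symbolic" transfer in [4].

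**PROPOSITION 4.3:** *For $m\ge3$ and $k\ge2$, the cone $S$ can be chosen with the following property. If the range of a bilinear map $\Gamma:\mathbb R^s\times\mathbb R^s\to V^*$ contains $\ell_{ab}$ for all extreme vectors $a,b$, then*

$$\dim V\le2s\binom{2m+\kappa}{\kappa}.\tag{4.6}$$

Proof: Only the values $s\le\dim V$ need attention. For each of them, the set of triples $(\Gamma,a,b)$, with $a,b\in\mathbb R^m$, such that $\ell_{ab}\in\operatorname{range}\Gamma$ is semialgebraic. Let $\delta\ge1$ bound the sum of the degrees of the polynomials describing these sets.

For fixed $\Gamma$, let $W_\Gamma=\{(a,b):\ell_{ab}\in\operatorname{range}\Gamma\}$. Multiply those describing polynomials that do not vanish identically in $(a,b)$. A point of $W_\Gamma$ where this product is nonzero is an interior point. Thus $W_\Gamma$ either has interior or lies in the zero set of a nonzero polynomial of degree at most $\delta$.

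Take $\binom{m+\delta}{m}$ vectors on distinct boundary rays of a circular cone. After a small generic perturbation, no nonzero polynomial of degree at most $\delta$ vanishes at all of them. They generate a pointed cone $S$ with nonempty interior, and each still spans an extreme ray.

If $\Gamma$ satisfies the hypothesis, then $W_\Gamma$ contains all pairs of these vectors, since the range of $\Gamma$ is closed under scalar multiplication. A polynomial of degree at most $\delta$ vanishing at all these pairs is zero, as one sees by treating $b$ and then $a$. Hence $W_\Gamma$ has interior. On some nonempty open set there are therefore smooth maps $X,Y$ with

$$\ell_{ab}=\Gamma(X(a,b),Y(a,b)).$$

Differentiate $k+1$ times at one point. The derivatives of the left side span $V^*$, because they include nonzero multiples of all the coefficient functionals. Those of the right side are sums of terms $\Gamma(\partial^\alpha X,\partial^\beta Y)$ with $\min\{|\alpha|,|\beta|\}\le\kappa$. So $V^*$ is spanned by the ranges of the linear maps $\Gamma(\partial^\alpha X,\cdot)$ and $\Gamma(\cdot,\partial^\alpha Y)$ with $|\alpha|\le\kappa$. Each range has dimension at most $s$, which proves (4.6).

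**THEOREM 4.4:** *Let $k\ge2$ and $m\ge3$, and choose $S$ as in Proposition 4.3. Let $C$ be any polyhedral convex cone in $\mathbb R^N$, where*

$$N+1<\frac{m^{\lfloor k/2\rfloor+1}}{4(k+2)(k+3)\,3^\kappa\,k!}.\tag{4.7}$$

*Then the maps $g$ for which (4.1) has a model of order $k$ over $C$ lie in a proper algebraic subset of $V$.*

Proof: Apply (4.3) to the rays $D=\mathbb R_+a$. For each $g$ having a model there are $\xi$ and a choice of functions $\rho_{ab}$, from a finite list depending only on $C$ and $k$, such that

$$\ell_{ab}(g)=\langle b,u\rangle\langle a,u\rangle^{-k}\rho_{ab}(\xi)\quad\text{for all extreme vectors }a,b.\tag{4.8}$$

For each of the finitely many choices, the set of $g$ for which (4.8) is solvable is semialgebraic. If the theorem fails, one of these sets has interior. Then (4.8) has a smooth solution $\xi(g)$ on an open set. Differentiating at one point $g_0$, we find that each $\ell_{ab}$ is a scalar multiple of

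$$\xi'(g_0)^*\,\nabla\rho_{ab}(\xi(g_0)).\tag{4.9}$$

The linear map $\xi'(g_0)^*$ is the same for all $a,b$.

We claim that each of the $k+2$ matrix blocks of $\nabla\rho_{ab}$ has rank at most $2k+6$. By (2.1),

$$dv_F=-Z_F(Z_F^{\mathsf T}MZ_F)^{-1}Z_F^{\mathsf T}\,(dE)\begin{bmatrix}v_F\\1\end{bmatrix},$$

so the gradient in $E$ of one component of $v_F$ is an outer product of two vectors. Substitute $E=\sum_{j\le k}E_jt^j$. The gradient in $E_j$ of the coefficient of $t^k$ is the coefficient of $t^{k-j}$ in that outer product, and so has rank at most $k+1$. The same argument with $E=E_0+tE_{k+1}$ gives rank at most $2$ for the coefficient of $t$. Two faces are involved, so the quotient rule gives rank at most $2(k+1)+4$, as claimed.

Hence $\nabla\rho_{ab}=(X_jY_j^{\mathsf T})_{j=0}^{k+1}$, where each $X_j$ and $Y_j$ has $2k+6$ columns and at most $N+1$ rows. By (4.9), the range of the bilinear map

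$$\Gamma(X,Y)=\xi'(g_0)^*(X_jY_j^{\mathsf T})_j$$

contains every $\ell_{ab}$ with $a,b$ extreme. Thus (4.6) holds with $s=(k+2)(2k+6)(N+1)$. Since $\dim V\ge m^{k+1}/k!$ and $\binom{2m+\kappa}\kappa\le(3m)^\kappa$, this contradicts (4.7), and Theorem 4.4 is proved.

It follows that almost every $g$ excludes, simultaneously, all cones satisfying (4.7) in any prescribed countable family. The family may, for instance, contain all rational cones and all powers of $T$.

**5. Exact models.** In this section $T=\mathbb R^n_+$. We first construct exact models. The construction stores a table of about $2^n$ entries in a square matrix, a device from Boolean circuit synthesis that goes back to Lupanov and Nechiporuk; compare [2]. The added difficulty is that the table must be consulted by continuous operations, although the active set changes discontinuously.

**THEOREM 5.1:** *Every problem (1.1) with $T=\mathbb R^n_+$ has an exact model over $\mathbb R^N_+$ with $N\le cn^42^{n/2}$, in which $\Phi$ is a coordinate projection. The constant $c$ is absolute.*

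Proof: We use the maximum norm and put $A=f_x(0,0)$. By Section 2, its principal minors are positive.

*Pivots.* For $\sigma\subset\{1,\dots,n\}$, let $x_\sigma(p)$ be the smooth local solution of $x_i=0$ $(i\notin\sigma)$, $f_i(p,x)=0$ $(i\in\sigma)$. If $\sigma^*$ is the support of $x(p)$, then $x(p)=x_{\sigma^*}(p)$. For a number $\eta>0$ to be chosen later, put

$$y_\sigma=\bigl(f(p,x_\sigma),\ \eta^{-1}[f(p,x_\sigma)-Ax_\sigma]\bigr)\in\mathbb R^{2n}.$$

Let $i\notin\sigma$ and $\tau=\sigma\cup\{i\}$, and let $\bar A(p)$ be the average of $f_x$ on the segment from $x_\sigma$ to $x_\tau$. Then $\bar A_{\tau\tau}(x_\tau-x_\sigma)_\tau=-(y_\sigma)_ie_i$, so $x_\tau-x_\sigma=(y_\sigma)_i\,b(p)$ with $b$ smooth. Therefore

$$y_{\sigma\cup\{i\}}=y_\sigma+(y_\sigma)_i\,g_{\sigma i}(p),\qquad g_{\sigma i}=\bigl(\bar Ab,\ \eta^{-1}(\bar A-A)b\bigr).\tag{5.1}$$

Since $\bar A(0)=A$, the value $g_{\sigma i}(0)$ does not depend on $\eta$.

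If $\sigma\subset\sigma^*$, the components of $f$ indexed by $\sigma$ vanish at both $x_\sigma(p)$ and $x(p)$. The same averaging argument bounds $\|x_\sigma-x\|$ by a constant times $\max_{j\notin\sigma}x_j$. So there is $B\ge1$, independent of $\eta$, such that $\|g_{\sigma i}(p)\|\le B$ and

$$|(y_\sigma)_i|\le B\max_{j\notin\sigma}x_j(p)\qquad(\sigma\subset\sigma^*,\ i\in\sigma^*\setminus\sigma)\tag{5.2}$$

for $p$ in a neighborhood of $0$, which may depend on $\eta$.

A *network* is a sequence of units $w=\ell^+$. Each $\ell$ is a *signal*, meaning a linear combination, with coefficients smooth in $p$, of earlier units, the components of an input in $\mathbb R^n$, and those of $y_\emptyset(p)$. A maximum or minimum of two signals costs one unit. We shall build a network that returns $y_{\sigma^*}$ when its input is $x=x(p)$.

*Tables.* A *code of margin $\mu\ge0$* for a bit $\omega$ is a pair of signals $(t^0,t^1)$ with $t^\omega=0$ and $t^{1-\omega}\ge\mu$. Suppose we have such codes for the bits of $\omega^*\in\{0,1\}^{n+1}$, a signal $e$ with $|e|\le\mu$, and a table of smooth functions $c_\omega(p)$ bounded by $B$.

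Split each word $\omega$ into nearly equal parts $(\alpha,\beta)$. The signal $t_\alpha=\sum_it_i^{\alpha_i}$ is zero for the correct $\alpha$ and at least $\mu$ otherwise. Define $t_\beta$ likewise. The function $\chi(e,t)=(e-t)^+-(-e-t)^+$ equals $e$ for $t=0$ and vanishes for $t\ge|e|$. Hence

$$c_{\omega^*}e=\sum_\beta\chi\Bigl(\sum_\alpha c_{\alpha\beta}\,\chi(e,t_\alpha),\ Bt_\beta\Bigr),\tag{5.3}$$

and this uses $O(2^{n/2})$ units.

*Codes.* Sort the input into $\theta_1\ge\dots\ge\theta_n$, using $O(n^2)$ units. Put $\theta_0=2\theta_1$ and $\theta_{n+1}=0$. Fix an order of the indices that realizes this sorting, and let $\sigma_j$ consist of those among the first $j$ that belong to $\sigma^*$. Thus $\emptyset=\sigma_0\subset\dots\subset\sigma_n=\sigma^*$. The signals

$$t^0=2^nB(x_i-\theta_{j+1})^+,\qquad t^1=2^nB(\theta_j-x_i)^+$$

code membership of $i$ in $\sigma_j$, with margin $\mu_j=2^nB(\theta_j-\theta_{j+1})$.

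*Recursion.* We construct signals $\hat y_j$ and $\varepsilon_j$ with $\|\hat y_j-y_{\sigma_j}\|\le\varepsilon_j$, starting from $\hat y_0=y_\emptyset$ and $\varepsilon_0=0$. For $j<l$ put

$$\mu=\min\{\mu_j,\mu_l\},\qquad\delta_{jl}=(B\theta_{j+1}-\mu)^+.$$

Begin with $\hat y=\hat y_j$, and pass from $\sigma_j$ to $\sigma_l$ by examining $i=1,\dots,n$ in turn. Before step $i$ the current set is

$$\sigma=(\sigma_l\cap\{1,\dots,i-1\})\cup(\sigma_j\cap\{i,\dots,n\}).$$

We have codes of margin $\mu$ for its $n$ bits and for membership of $i$ in $\sigma_l$. These bits determine a table entry $c$, equal to $g_{\sigma i}$ if $i\in\sigma_l\setminus\sigma$ and to zero otherwise. Let $e$ be the projection of the $i$th component of $\hat y$ on $[-\mu,\mu]$. Replace $\hat y$ by $\hat y+ce$, using (5.3) for each component.

When $c\ne0$, (5.2) gives $|(y_\sigma)_i|\le B\theta_{j+1}$. If the current error is $\varepsilon$, then $|e-(y_\sigma)_i|\le\varepsilon+\delta_{jl}$. By (5.1), each step therefore multiplies $\varepsilon+\delta_{jl}$ by at most $1+B$. The final vector $\hat y_{jl}$ satisfies

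$$\|\hat y_{jl}-y_{\sigma_l}\|\le\varepsilon_{jl}:=(1+B)^n(\varepsilon_j+\delta_{jl}).$$

Each component of $\hat y_{jl}-\varepsilon_{jl}\mathbf 1$ is at most the true value and within $2\varepsilon_{jl}$ of it. We may thus take

$$\hat y_l=\max_{j<l}(\hat y_{jl}-\varepsilon_{jl}\mathbf 1),\qquad\varepsilon_l=2\min_{j<l}\varepsilon_{jl},$$

the maximum being componentwise. There are $O(n^2)$ pairs $(j,l)$, each with $n$ steps and $2n$ components, so the network has $O(n^42^{n/2})$ units.

Call $j$ *good* if $\theta_j\ge2\theta_{j+1}$. Both $0$ and $n$ are good. If $j<l$ are consecutive good indices, then

$$\theta_j-\theta_{j+1}\ge\theta_{j+1},\qquad\theta_l-\theta_{l+1}\ge\theta_l/2\ge2^{-n}\theta_{j+1},$$

so $\delta_{jl}=0$. By induction $\varepsilon_l=0$ for every good $l$. In particular, $\hat y_n=y_{\sigma^*}$.

*The model.* Let the input be an unknown $z$, and let $\hat r$ denote the last $n$ components of $\hat y_n$. Consider the linear complementarity problem

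$$0\le z\perp Az+\eta\hat r\ge0,\qquad0\le w\perp w-\ell\ge0\ \text{ for each unit }w=\ell^+.\tag{5.4}$$

Its coefficients are smooth, and its constant term vanishes at $p=0$.

To check regularity, set $p=0$ and introduce an arbitrary right-hand side. The second group of conditions determines the units, and hence $\hat r$, as functions of $z$. The Lipschitz modulus of $\hat r$ has a bound independent of the right-hand side. The bound is also independent of $\eta$, since the coefficients of the network at $p=0$ are. The first condition reads

$$z=(A+\partial\psi_T)^{-1}\bigl(\text{constant}-\eta\hat r(z)\bigr),$$

and for small $\eta$ the right side is a contraction. So (5.4) is regular.

For $z=x(p)$ we have $Az+\eta\hat r=f(p,x(p))$. Thus $x(p)$, with the corresponding values of the units, is the solution of (5.4). This proves Theorem 5.1.

The exponent $n/2$ cannot be lowered, even for a very simple problem. Let $m=n-1$. With variables $x_0,\dots,x_m$ and parameters $p_0,\dots,p_m,\varepsilon$, consider

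$$\min_{x\ge0}\ \tfrac12\sum_{i=0}^m(x_i-p_i)^2+\tfrac13\tau^3+\varepsilon x_0\tau,\qquad\tau:=x_1+\dots+x_m.\tag{5.5}$$

The Hessian in $x$ at the origin is the identity, so the stationarity conditions are regular there. To bound the size of a model we count linearly independent products, following Shoup and Smolensky [13]. For the use of square roots in such counts, see [8].

**THEOREM 5.2:** *For $n\ge2$, every exact linear model of the stationarity conditions of (5.5) has dimension*

$$N\ge\frac{2^{n/2}}{7\sqrt n},$$

*whatever its cone and whatever the $C^1$ map $\Phi$.*

Proof: The stationarity conditions are

$$x_0=(p_0-\varepsilon\tau)^+,\qquad x_i=(p_i-\tau^2-\varepsilon x_0)^+\quad(i\ge1).$$

Write $\bar p=(p_1,\dots,p_m)$. For each of the $\nu=2^m-1$ nonempty sets $\sigma\subset\{1,\dots,m\}$, let $\tau_\sigma(\bar p)$ be the small root of $|\sigma|\tau^2+\tau=\sum_{i\in\sigma}p_i$. Then

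$$u_\sigma:=1+2|\sigma|\tau_\sigma=\Bigl(1+4|\sigma|\sum_{i\in\sigma}p_i\Bigr)^{1/2}.$$

Fix $\sigma$, and let $W(\bar p,\varepsilon)=(\varepsilon\tau_\sigma(\bar p),\bar p,\varepsilon)$. Take a direction $a$ in $(\bar p,\varepsilon)$-space whose $\bar p$-components are positive on $\sigma$ and negative elsewhere. Along $\gamma(t)=W(ta)$, for small $t>0$, substitution shows that the solution has $x_0=0$ and $\tau=\tau_\sigma$. Adding $st^k$ to $p_0$ changes $\tau$ by $O(t^k)$. Since $\varepsilon=O(t)$, it gives $x_0=s^+t^k+o(t^k)$.

Proposition 2.1 therefore applies for every $k$. As $\mathcal H$ is finite, some $h\in\mathcal H$ with $h_{p_0}(0)\ne0$ makes all Taylor coefficients of $h(W(ta))$ vanish. These coefficients are polynomials in $a$. By the covering principle, one such $h$ makes the whole Taylor series of $h\circ W$ vanish. Differentiating in $\varepsilon$ and setting $\varepsilon=0$, we obtain

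$$h_{p_0}(0,\bar p,0)\,\tau_\sigma(\bar p)+h_\varepsilon(0,\bar p,0)=0\tag{5.6}$$

as an identity of formal power series in $\bar p$.

Let $\zeta$ list the Taylor series of the entries of $E=[M\;q]$, $E_{p_0}$ and $E_\varepsilon$, all restricted to $p_0=\varepsilon=0$. This list has $3N(N+1)$ members and does not depend on $\sigma$. By (2.1), $h=P(E)/Q(E)$, where $P$ and $Q$ are real polynomials of degree at most $2N$ and $Q(E(0))\ne0$. Multiplying (5.6) by $Q(E)^2$ shows that

$$u_\sigma=P_\sigma(\zeta)/Q_\sigma(\zeta),$$

where $P_\sigma$ and $Q_\sigma$ have degree at most $4N$ and $Q_\sigma(\zeta)$ is an invertible series.

The $2^\nu$ products of subfamilies of the $u_\sigma$ are linearly independent over $\mathbb R$. To see this, restrict to a line on which the forms $|\sigma|\sum_{i\in\sigma}p_i$ are distinct and nonzero. The square roots then have distinct branch points, and continuation around one of them changes the sign of only that root. A linear relation among the products thus persists under all changes of sign, and orthogonality of the sign characters forces its coefficients to vanish.

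After multiplication by $\prod_\sigma Q_\sigma(\zeta)$, every one of these products is a polynomial in $\zeta$ of degree at most $4N\nu$. Counting monomials gives

$$2^\nu\le(4N\nu+1)^{3N(N+1)}.$$

In particular $N\ge1$. If $N>2^m$, the theorem holds. Otherwise $4N\nu+1\le2^{2n}$, and taking logarithms yields $2^{n-2}\le\nu\le12nN^2$. Hence $N^2\ge2^n/(48n)$, which completes the proof of Theorem 5.2.
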